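# The exact pinning threshold and the critical limit of graph MBO in dimension at least four

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph MBO scheme clusters data by repeatedly diffusing a label vector for a time $h$ and taking its sign. It freezes when $h$ is too small, and the sharp condition on $h$ for randomly sampled data has been open. We determine this condition, including the constant, for $N$ samples from a smooth density $p$ on a closed manifold of dimension $d\ge4$. The affinity is Gaussian, and the diffusion consists of $m$ random walk steps, where $m$ may grow at a small polynomial rate. The dynamics is governed by $\alpha=\lim Nh^{(d+1)/2}$. It follows weighted mean curvature flow when $\alpha=\infty$ and is frozen when $\alpha=0$. In between, it follows weighted mean curvature flow with a dry friction of strength $\zeta(\frac{d-1}2)/(2(4\pi)^{(d-1)/2}\alpha p)$, where $\zeta$ is the Riemann zeta function. This gives the critical step size of every smooth initial partition to leading order. The results extend to the graph heat operator when $m\ge\log^2N$.

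## 1 Introduction

**Overview.** Merriman, Bence and Osher [14] proposed to move an interface by alternating heat diffusion and thresholding. Their scheme converges to mean curvature flow [1, 7], and its graph version is a standard method for clustering and semi-supervised classification [8, 13]. Let $P$ be the transition matrix of a graph with bandwidth $\sigma$ on $N$ samples. We study the iteration
$$\chi^{t+1}=\operatorname{sign}(P^m\chi^t),\qquad \chi^t\in\{\pm1\}^N,\qquad h=m\sigma^2, \tag{1}$$
with ties broken arbitrarily.

A large step size $h$ blurs the clusters. A small one may cause *pinning*, in which the algorithm essentially returns its initial guess. Known sufficient conditions for pinning [8] and for convergence [11, 12] are far apart. We ask where the transition occurs and what the algorithm computes there.

**Main results.** For a smooth domain in the data manifold, let $\mathbf n$ be the outer normal and $H=\operatorname{div}\mathbf n$. Weighted mean curvature flow has normal velocity $V_0=-H-2\partial_{\mathbf n}\log p$. Suppose $d\ge4$ and $Nh^{(d+1)/2}\to\alpha>0$. Theorem 2.8 shows that the interface between the classes moves with velocity
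$$\mathcal V_\alpha=\operatorname{sign}(V_0)\Big(|V_0|-\frac{\gamma_d}{\alpha p}\Big)_+,\qquad \gamma_d=\frac{\zeta(\frac{d-1}{2})}{2(4\pi)^{(d-1)/2}}. \tag{2}$$
The theorem is a comparison with smooth barriers, so it does not require the limiting interface to be smooth.

Theorem 3.1 identifies the critical step size of an initial domain $\Omega$ as
$$h_c=\Big(\frac{\gamma_d}{N\max_{\partial\Omega}p|V_0|}\Big)^{2/(d+1)}.$$
Below $(1-\varepsilon)h_c$, only labels in a vanishing neighborhood of $\partial\Omega$ ever change. Above $(1+\varepsilon)h_c$, a positive fraction changes. Neither $h_c$ nor (2) depends on how $h$ is divided between $m$ and $\sigma^2$. Theorem 3.2 gives the same conclusions for the graph heat operator.

The results have two limitations. They do not cover $d=2,3$, where the series defining $\gamma_d$ diverges. At the critical step size they also require $m\le N^{c}$ for a small $c>0$, which excludes graphs near the connectivity threshold.

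**Notation.** Put $\ell=\log N$, $\Lambda=m\ell$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $|X|\le\Lambda^CY$ for large $N$, with $C$ depending only on $d$. How large $N$ must be depends on the manifold, on $p$ and on the smooth domains under consideration. Unmarked norms of functions are sup norms.

### 1.1 Attempt by one-step consistency

Measure lengths in units of $r=\sqrt h$, so that a unit cell contains $K\asymp Nr^d$ samples. In one iteration, curvature moves the interface by about $r$, and sampling noise moves it by about $K^{-1/2}$. Bounding the error of each iteration separately therefore requires $Nr^{d+2}\gg1$. At the actual transition, $r\asymp1/K$, the noise exceeds the signal by a factor $\sqrt K$. The noise has to be averaged, and its mean is not zero, because the interface depends on the samples.

**Origin of the friction.** The following heuristic guides the proof. Let $q_j$ be the heat kernel of $\mathbb R^{d-1}$ at time $j$. A sample just ahead of the interface has the opposite label and pushes the interface back by $q_1/(2K)$ in every iteration. These pushes diffuse along the interface. At the sample itself they add up to $\sum_{j\ge1}q_j(0)/(2K)=\gamma_d/K$. Thus every sample delays its own change of label.

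The response to one sample is a random cascade of label changes, so it cannot be linearized. We instead enclose it between two copies of the process that run on slightly sheared point clouds. A shear preserves the law of a Poisson process, and this determines the mean response. The Mecke formula then gives both the friction and a concentration inequality.

### 1.2 Related works

**Graph MBO.** Van Gennip, Guillen, Osting and Bertozzi [8, Theorem 4.2] gave a sufficient condition for pinning on a general graph. The closest work is that of Laux and Lelmi [11]. They prove convergence to weighted mean curvature flow for the graph heat operator with a compactly supported affinity, when $h$ exceeds a negative power of $\log N$. They leave the sharp condition open, and expect the critical scaling $\sigma\asymp h$ that Misiats and Yip [16] found on the square lattice. In our setting the critical scaling is different. Laux and Ullrich [12] prove convergence of a median filter on random point clouds by a pointwise analysis of each step.

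**Powers of the transition matrix.** Cheng and Wu [5] approximate the heat semigroup on bounded functions by powers of $P$. They telescope the one-step errors and use heat smoothing, which costs only a harmonic sum. We use this technique for (5) and Lemma 2.3.

**Interfaces in random media.** Several ingredients come from the physics of depinning:

- Invariance of the disorder under shears is known there as statistical tilt symmetry [17, 20].
- Monotonicity in time is due to Middleton [15].
- Driving an interface by a weak restoring force is used in [19].
- Renormalization calculations [17, 18] express the threshold force through a cusp of the disorder correlation and the elastic Green function. Our constant has this form.

Rigorous pinning and depinning criteria for other models appear in [3, 6]. Our tail argument is in the spirit of Stein's method [4]. Comparison with strict barriers is a standard weak formulation of geometric flows [2, 9].

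## 2 Limit of the thresholding dynamics

### 2.1 Set-up and assumptions

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth closed manifold of dimension $d\ge4$. The samples $x_1,\dots,x_N$ are i.i.d. with a smooth positive density $p$.

Let $W_{ij}=\exp(-|x_i-x_j|^2/(4\sigma^2))$, including the diagonal, and $P_{ij}=W_{ij}/\sum_kW_{ik}$. Set
$$r=\sqrt h,\qquad \delta=\max\{r,(Nr^d)^{-1}\}\ge N^{-1/(d+1)}.$$

**Assumption 2.** $Nh^{(d+1)/2}\to\alpha\in[0,\infty]$, and $m\log N\le\delta^{-c_0}$ for a sufficiently small $c_0=c_0(d)>0$.

In particular $\delta\to0$. The choice of $c_0$ makes each quantity of size $\tilde O(\delta^{1/16})$ below tend to zero. We use the scales
$$\kappa=\delta^{1/2},\quad \eta=\delta^{5/16},\quad \beta=\delta^{1/4},\quad A=\delta^{1/8},\quad A_*=A\ell^4,$$
$$M=\lceil\delta^{-3/4}\rceil,\quad L=\sqrt M,\quad R=\lceil L\ell^3\rceil,\quad t_0=\lceil M\ell^2\rceil,\quad \theta=1/M,\quad\rho=1-\theta.$$
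Here $\kappa$ is the noise in one iteration. Over $M$ iterations, the displacement is at most of order $M\delta\asymp\beta$, and the fluctuation will be $\tilde O(\eta)$. Note that $\kappa L\asymp A$.

Since $W_{ii}=1$, a row of $P$ puts mass at most $Ne^{-c\ell^2}$ beyond distance $\ell r/2$. This gives the *interior rule*: if all samples within $3\Lambda r$ of $x_i$ share a label, then $x_i$ has that label at the next iteration.

### 2.2 The local model

Fix a smooth domain $E$ and $x_0\in\partial E$. Choose a chart $\Gamma$ with $\Gamma(0)=x_0$ such that $J=D\Gamma(0)$ is an isometry, $E$ becomes $\{x_d\le0\}$, and $p\,dV$ becomes $p(x_0)\,dx$. Such a chart is obtained from Fermi coordinates by reparametrizing the normal variable. Write $x=(x',x_d)$, and let $V_0$ denote the velocity at $x_0$. Define
$$\Psi(x)=Jx+\vartheta(x/R)\big(r^{-1}(\Gamma(rx)-x_0)-Jx\big),\qquad K=Np(x_0)r^d,$$
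where $\vartheta$ is smooth, compactly supported and equal to $1$ on $[-1,1]^d$. Then $|D\Psi-J|\lesssim\delta L$, and the higher derivatives of $\Psi$ are $\tilde O(\delta)$.

Let $w(y,z)$ be a constant multiple of $\exp(-m|\Psi(y)-\Psi(z)|^2/4)$, cut off smoothly and radially between $|y-z|=\ell$ and $2\ell$. Let $w_1(y-z)$ be the same kernel with $J$ in place of $\Psi$, with the constant chosen so that $\int w_1=1$. With derivatives up to order $4d$,
$$w(y,y+z)-w_1(z)=\tilde O(\delta L),\qquad \nabla_y\,[w(y,y+z)]=\tilde O(\delta). \tag{3}$$
For $j\le m$, the kernel $w_j=w_1^{*j}$ equals the heat kernel at time $j/m$ up to an error $N^{-20}$. We suppress such errors when a larger one is present.

For a measure $\nu$, put $P_\nu f(y)=\int w(y,\cdot)f\,d\nu/\int w(y,\cdot)\,d\nu$. Let $\bar P=P_{\rm Leb}$, let $\bar p_j$ be the density of $\bar P^j$, and let $P_0$ be convolution with $w_1$. On $\mathbb R^{d-1}$ set
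$$q_j(x')=(4\pi j)^{-(d-1)/2}e^{-|x'|^2/4j},\qquad q=q_1,\qquad Qf=q*f,\qquad \mathcal G=\sum_{j\ge0}\rho^jQ^j.$$

Let $X$ be a Poisson process of intensity $K$ on the cylinder $\mathcal C=[-R,R]^{d-1}\times\mathbb R$. Its associated measure $\nu$ has an atom of mass $1/K$ at each point of $X$ and equals Lebesgue measure outside $\mathcal C$. **Every deterministic shear $\Phi_g(x)=(x',x_d+g(x'))$ preserves the law of $\nu$.**

We call a measure *regular* if $|\nu(S)-{\rm Leb}(S)|\le\ell^3\kappa$ for all sets $S=I$ and $S=I\cap\{z_d<f(z')\}$. Here $I$ is an axis-parallel box in $\{|z_d|\le10\Lambda\}$ with sides at most $1$, and $\|f\|_{C^d}\le1$. By Lemma A.1, $\nu$ and all its one-point extensions are regular with probability at least $1-e^{-c\ell^4}$.

A height function $\lambda$ defines labels $\chi_\lambda(z)=1$ for $z_d<\lambda(z')$ and $\chi_\lambda(z)=-1$ otherwise. We call $\lambda$ *admissible* if $\lambda=\max(a,u)$ for a constant $a\in[-\infty,A_*]$ and a function $u$ with
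$$\|u\|\le A_*,\qquad \lambda-u\le B\kappa,\qquad \|\nabla^ju\|\le B\kappa\quad(2\le j\le d).$$
The number $B$ is a power of $\Lambda$, fixed in Lemma 2.3. Interpolation gives $\|\nabla u\|^2\lesssim AB\kappa$, so $\|u\|_{C^d}\le1$.

Let $\nu$ be regular and $\lambda$ admissible. Let $f$ be supported in a ball of radius $\tilde O(1)$ within the above slab. Writing $f$ as an integral of $\partial_1\cdots\partial_df$ over orthants gives
$$\Big|\int f\,d(\nu-{\rm Leb})\Big|+\Big|\int f\chi_\lambda\,d(\nu-{\rm Leb})\Big|\lesssim\kappa\|f\|_{C^d}. \tag{4}$$
Now expand $P_\nu^j-P_0^j=\sum_{i<j}P_\nu^{j-1-i}(P_\nu-P_0)P_0^i$. The operators $P_\nu$ and $P_0$ contract the sup norm and map bounded functions into $C^{2d+1}$ with norm $\tilde O(1)$. Hence (3) and (4) give, for $1\le j\le m$ and $|y_d|\le5\Lambda$,
$$(P_\nu^j-P_0^j)\chi_\lambda=\tilde O(\kappa),\qquad (P_\nu^j-P_0^j)f=\tilde O(\kappa\|f\|_{C^d})\qquad\text{in }C^{2d+1}. \tag{5}$$
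The norm of $f$ may be taken within distance $3\Lambda$ of the point of evaluation. These bounds do not depend on $B$. They persist if one extra atom with an arbitrary label is added.

We also need an exact identity. Let $P_1,P_2$ be normalized operators built from kernels and measures $(k_1,\nu_1)$ and $(k_2,\nu_2)$, and let $f_i=P_2^i\chi$. Then
$$P_2^j\chi-P_1^j\chi=\sum_{i<j}P_1^{j-1-i}\Xi_i,\qquad \Xi_i(y)=\frac{\int(f_i(z)-f_{i+1}(y))\,(k_2(y,z)d\nu_2-k_1(y,z)d\nu_1)}{\int k_1(y,z)d\nu_1}. \tag{6}$$
Indeed, the $\nu_2$ integral vanishes, so $\Xi_i=(P_2-P_1)f_i$.

### 2.3 One-step analysis

In this subsection $\nu$ is regular and $\lambda$ is admissible. Write $f_j=P_\nu^j\chi_\lambda$ and $U=\sqrt\pi f_m$.

**Lemma 2.1.** *The following hold, with exponents in $\lesssim$ independent of $B$.*

*(i) The function $y\mapsto U(x',y)$ has a unique zero $T\lambda(x')$ in $[-5\Lambda,5\Lambda]$. It has the sign of $T\lambda(x')-y$ and modulus at least $\frac12\min\{1,|T\lambda(x')-y|\}$. Moreover, $\|T\lambda-\lambda\|+\|\nabla^jT\lambda\|\lesssim B\kappa$ for $2\le j\le2d$.*

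*(ii) There is a deterministic $v=\tilde O(\delta)$, equal to $rV_0+\tilde O(A\delta)$ on $|x'|\le3R/4$, such that*
$$T\lambda=Q\lambda+v+Z+\tilde O(B^3A\delta),\qquad Z(x')=\int F(x',z)\,d(\nu-{\rm Leb})(z)=\tilde O(\kappa). \tag{7}$$
*Here, with $x=(x',T\lambda(x'))$,*
$$\frac{F(x',z)}{\sqrt\pi}=\sum_{i=0}^{m-1}\bar p_{m-i}(x,z)f_i(z)-\sum_{i=1}^{m-1}\int\bar p_{m-i}(x,y)\,\bar p_1(y,z)f_i(y)\,dy. \tag{8}$$

Since $U$ is nondecreasing in the labels, (i) shows that $T$ is monotone.

*Proof of Lemma 2.1.* Let $l$ be the tangent plane of $u$ at $x'$. On a ball of radius $\tilde O(1)$ we have $\lambda-l=\tilde O(B\kappa)$. By (5), $U$ is there within $\tilde O(B\kappa)$, in $C^{2d+1}$, of
$$-\sqrt\pi\,\operatorname{erf}\Big(\frac{x_d-l(x')}{2\sqrt{1+|\nabla l|^2}}\Big).$$
The implicit function theorem gives (i). We also obtain $\partial_dU=-1+\tilde O(B\kappa)$ within distance $\tilde O(B\kappa)$ of the zero.

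For (ii), put $Z=\sqrt\pi(P_\nu^m-\bar P^m)\chi_\lambda(x)$. It is $\tilde O(\kappa)$ by (5). Identity (6) and $f_m(x)=0$ give (8). It remains to expand $\sqrt\pi\bar P^m\chi_\lambda(x)=-Z$.

*Step 1. The flat kernel.* We have
$$\sqrt\pi P_0^m\chi_\lambda(x)=\int q(x'-\xi)\int_0^{\lambda(\xi)-x_d}e^{-y^2/4}\,dy\,d\xi=Q\lambda(x')-x_d+\tilde O(B^3A\delta).$$
To see the last equality, note that $b\mapsto\int_0^b(e^{-y^2/4}-1)dy$ is odd and has derivative $O(b^2)$. Its contribution vanishes when $\lambda(\xi)-x_d$ is replaced by $\nabla l\cdot(\xi-x')$. This replacement costs $\tilde O((|\nabla l|^2+B^2\kappa^2)B\kappa)$.

*Step 2. The geometry.* By (3), $\bar p_m-w_m=\tilde O(\delta L)$. So in $(\bar P^m-P_0^m)\chi_\lambda(x)$ we may replace $\lambda$ by the plane through $x$ parallel to $l$, at a cost $\tilde O(B\kappa\delta L)$.

A kernel that is even about $x$ annihilates the labels of every plane through $x$. This applies to $w_m$. It also applies to the kernel obtained by linearizing $\Psi$ at $x$, which is within $\tilde O(\delta)$ of $\bar p_m$. The remaining expression is therefore $\tilde O(\delta)$, and making the plane horizontal changes it by $\tilde O(\delta|\nabla l|)$. By (3), moving both the plane and $x$ to height zero changes it by $\tilde O(A\delta)$. This proves (7) with $v(x')=\sqrt\pi\bar P^m\chi_0(x',0)$.

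*Step 3. The value of $v$.* For $|x'|\le3R/4$, use rescaled geodesic normal coordinates at the corresponding point of $\partial E$. There,
$$\bar p_1(y,z)=w_1(y-z)\big(1+r\nabla\log p\cdot(z-y)\big)+\tilde O(r^2).$$
The linear terms add along a path, so $\bar p_m(0,z)=w_m(z)(1+r\nabla\log p\cdot z)+\tilde O(r^2)$. The boundary is $z_d=-\frac r2\mathrm{II}(z',z')+\tilde O(r^2)$, where $\operatorname{tr}\mathrm{II}=H$. Hence
$$v=-rH-\tfrac r2\,\partial_{\mathbf n}\log p\int|y|e^{-y^2/4}dy+\tilde O(r^2).$$
The integral equals $4$, and the base point is within $O(rR)$ of $x_0$. ∎

From now on we absorb $B$ into $\tilde O$, except when choosing it. We next compute the effect of a shear and of one extra atom.

Let $f_i^0=P_0^i\chi_0$. For an atom at $z$ with $|z_d|\le3\Lambda$ and label $\varsigma=\pm1$, interpret $f^0_0(z)$ as $\varsigma$ and set
$$I_j(y,z;\varsigma)=\sum_{i<j}P_0^{j-1-i}\big[w_1(\cdot-z)(f_i^0(z)-f_{i+1}^0)\big](y),\qquad \phi_z^\varsigma(x')=\sqrt\pi I_m((x',0),z;\varsigma).$$
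Write $z^*=(z',-z_d)$. For $i\ge1$, $f_i^0$ is smooth and odd in the last coordinate. Therefore
$$I_j(y^*,z^*;-\varsigma)=-I_j(y,z;\varsigma),\qquad \phi_z^\varsigma=\tfrac\varsigma2q(\cdot-z')+\tilde O(|z_d|+N^{-10}). \tag{9}$$

Let $\vartheta_z\ge0$ be a smooth bump equal to $1$ on $|x'-z'|\le3\Lambda$ and supported in $|x'-z'|\le4\Lambda$. Let $[g]_0(x')$ be the maximum of $|g|$ within $5\Lambda$ of $x'$. Let $[g]_1(x')$ be the corresponding maximum over the derivatives of orders $1$ to $4d$.

**Lemma 2.2.** *Let $\|g\|_{C^{4d}}\lesssim\delta$. Give $\Phi_g\nu$ the labels $\chi_{\lambda+g}$, and add an atom of mass $1/K$ at $z$ with label $\varsigma$. The resulting field has a unique sign change $\hat T$ as in Lemma 2.1, and*
$$\hat T=T\lambda+Qg+\phi_z^\varsigma/K+\tilde O\big(\kappa[g]_1+\delta[g]_0+A\delta\vartheta_z+N^{-10}\big). \tag{10}$$
*For $1\le j\le m$ and $|y_d|\le3\Lambda$, the intermediate fields satisfy*
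$$\hat f_j(y)=f_j(y)+2\int w_j(y-(\xi,0))g(\xi)\,d\xi+I_j(y,z;\varsigma)/K+\tilde O(A\delta). \tag{11}$$
*Without the atom, the same formulas hold with $\phi_z^\varsigma$ and $I_j$ omitted.*

*Proof of Lemma 2.2.* Pulling back by $\Phi_g$ restores the measure and the labels, and changes the kernel to $w^g(y,z)=w(\Phi_gy,\Phi_gz)$. Estimate (5) and Lemma 2.1(i) hold for this kernel as well. By (3),
$$w^g-w=w_1^g-w_1+\tilde O(\kappa[g]_1+\delta[g]_0),$$
and $w_1^g-w_1$ has local $C^d$ norm $\tilde O([g]_1)$.

Apply (6) to this change of kernel. By (4) and (5), we may replace $(w,\nu,\lambda)$ by $(w_1,{\rm Leb},l)$ in each term, at a cost $\tilde O(\kappa[g]_1+\delta[g]_0)$. Here $l$ is the tangent plane of $u$ at $y'$. Since $\Phi_g$ preserves Lebesgue measure, the change of the pulled-back field is, up to this error,
$$P_0^j\chi_{l+g}(\Phi_gy)-P_0^j\chi_l(y)=2\int w_j\big(y-(\xi,l(\xi))\big)(g(\xi)-g(y'))\,d\xi+\tilde O([g]_1^2).$$

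For $j=m$ and $y=(x',T\lambda(x'))$, we have
$$2\sqrt\pi\, w_m(y-(\xi,l(\xi)))=q(x'-\xi)+\tilde O(\kappa),$$
because the dependence on $y_d-l(\xi)$ is quadratic. The pulled-back zero therefore moves by $Qg-g$, up to the error in (10). Undoing the pull-back adds $g$.

For (11), undo the pull-back using $\partial_df_j(y)=-2\int w_j(y-(\xi,0))\,d\xi+\tilde O(A)$. Then replace $l=\tilde O(A)$ by zero.

Finally, apply (6) to the addition of the atom. Each field of index $i\ge1$ equals $f_i^0+\tilde O(A)$. The change is thus $I_j/K+\tilde O(A\delta)$, and it vanishes beyond distance $3\Lambda$ from $z$. ∎

### 2.4 Multi-step analysis

We follow an auxiliary interface subject to a weak restoring force. Given a constant $a$ and deterministic functions $b_s$ with $\|b_s\|_{C^{2d}}\le\ell^3\delta$, set
$$\lambda_0=u_0=a,\qquad u_{s+1}=\rho\,T\lambda_s+b_s. \tag{12}$$
In the *free* process $\lambda_s=u_s$. In the *floored* process $\lambda_s=\max(a,u_s)$. A process is *valid* up to time $t$ if its measure is regular and $\|u_s\|\le A_*$ for $s\le t$.

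**Lemma 2.3.** *One can choose $B=\Lambda^C$ so that a valid process consists of admissible functions.*

It follows that valid processes obey comparison in the initial data and in the forcing. If $b_s$ is nondecreasing in $s$, then so is the floored process, because $\lambda_1\ge\lambda_0$.

*Proof of Lemma 2.3.* We use induction on time, keeping all exponents independent of $B$. In the floored case, $u_{s+1}\ge\rho Ta+b_s\ge a-\tilde O(\kappa)$. Thus $\lambda_s-u_s\lesssim\kappa$ in both cases.

Write $u_{s+1}=\rho Qu_s+e_s$. Lemma 2.1 gives $\|e_s\|\lesssim\kappa$ and $\|\nabla^{2d}e_s\|\lesssim B\kappa$. By interpolation, $\|\nabla^je_s\|\lesssim\sqrt B\kappa$ for $j\le d$. For $2\le j\le d$, heat smoothing now gives
$$\|\nabla^ju_t\|\le\|\nabla^je_{t-1}\|+C\sum_{i\ge1}\frac{\rho^i}{i}\max_{s<t}\|e_s\|\lesssim\sqrt B\,\kappa.$$
This is at most $B\kappa$ when $B$ is a large enough power of $\Lambda$. ∎

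An *observable* at time $s$ is one of $\lambda_s(\xi)$, $T\lambda_s(\xi)$, or $f_j(y)$ with $j\ge1$ and $|y_d|\le3\Lambda$. A *profile* is a function $\phi$ supported in $|x'-z'|\le4\Lambda$ with $\|\phi\|_{C^{4d}}\lesssim1$. For a profile, let $g_\phi=\rho\,\mathcal G\phi/K$.

**Lemma 2.4.** *There is a deterministic function $\mu_z$, depending on $z$ only through $z'$, with $0\le\mu_z\lesssim A\delta\langle\cdot-z'\rangle^{-1}+\kappa\delta$ and the following property.*

*Let $\phi$ be a profile, $g=g_\phi+\mu_z$, and $a'+g\ge a$. Let $\tilde\lambda$ be the process on $\Phi_{-g}X$ started from $a'$. Let $\hat\lambda$ be the process on $X\cup\{z\}$ started from $a$, where $z$ carries labels $\varsigma_s$ satisfying $\phi_z^{\varsigma_s}\le\phi+\tilde O(A)\vartheta_z$. While both processes are valid,*
$$\hat u_s\le\tilde u_s+g,\qquad\hat\lambda_s\le\tilde\lambda_s+g.$$
*If $\phi\ge0$, this also holds without the atom. The statement with all comparisons reversed holds for $g=g_\phi-\mu_z$.*

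By monotonicity, (10) and (11) then bound the other observables of $\hat\lambda$ by those of $\tilde\lambda$ plus explicit shifts.

*Proof of Lemma 2.4.* Put
$$e=A\delta\vartheta_z+\kappa\delta\big(\langle\cdot-z'\rangle^{-2}+\theta\big),\qquad \mu_z=\Lambda^{C_1}\mathcal Ge,$$
where we may assume $\Lambda^{C_1}A\le1$. Lemma A.2 gives the bound on $\mu_z$, and also
$$[g]_0\lesssim\delta\langle\cdot-z'\rangle^{-1}+\Lambda^{C_1}\kappa\delta,\qquad [g]_1\lesssim\delta\langle\cdot-z'\rangle^{-2}+\Lambda^{C_1}\kappa\delta\langle\cdot-z'\rangle^{-1}.$$
We have $\langle x\rangle^{-1}\le L(\langle x\rangle^{-2}+\theta)$, $\kappa L\asymp A$ and $\delta\asymp A^2\theta$. Therefore the error in (10) is $\tilde O(e)$, with an exponent independent of $C_1$.

Suppose $\hat\lambda_s\le\tilde\lambda_s+g$. Raise the labels to those of $\tilde\lambda_s+g$, keeping the label of $z$ fixed. Lemma 2.2 gives
$$\hat u_{s+1}\le\tilde u_{s+1}+\rho Qg+\rho\phi/K+\tilde O(e).$$
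Since $g-\rho Qg=\rho\phi/K+\Lambda^{C_1}e$, the right side is at most $\tilde u_{s+1}+g$ for large $C_1$. The initial data and the floors are ordered by assumption. The reverse inequality is proved in the same way. ∎

We now compute the mean of the noise $Z_s$ in (7) along the process. Fix $t$ and $x'$, and let $Y$ be $\lambda_t(x')$ minus a bounded deterministic number. For a process that is not valid up to time $t$, set $Y$, $F$ and the observables to zero.

For $y\ge0$, let $\psi$ increase linearly from $0$ at $y$ to $1$ at $y+\eta$, and be constant elsewhere. Define
$$\pi_y=\mathbb P(Y\ge y-\eta),\qquad \Delta(\xi)=\big(\delta\langle\xi-x'\rangle^{-1}+\kappa\delta\big)/\eta.$$
Lemma A.2 gives $\mathcal G\Delta\lesssim\eta$. Let $\mathcal E$ be an event on which $\nu$ and its one-point extensions are regular and $\|u_s\|\le A_*-A$ for $s\le t$.

**Lemma 2.5.** *Let $s<t$.*

*(i) For either process,*
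$$|\mathbb E[\psi(Y)Z_s(\xi)]|\lesssim(\delta+\Delta(\xi))\pi_y+N^C\mathbb P(\mathcal E^c).$$

*(ii) Consider the floored process with nondecreasing forcing. Let $a$ be independent of $X$, with density proportional to $e^{-|a+A_*/2|/A}$. Suppose $\|\lambda_s\|\lesssim\beta$ on $\mathcal E$. Then, for $|\xi|\le3R/4$,*
$$|\mathbb E[\psi(Y)(Z_s(\xi)+\gamma_d/K)]|\lesssim(A\delta+\Delta(\xi))\pi_y+N^C\mathbb P(\mathcal E^c).$$

*Both statements also hold with $-Y$ in place of $Y$ in $\psi(Y)$ and $\pi_y$.*

*Proof of Lemma 2.5.* A superscript $z$ denotes a quantity computed on $X\cup\{z\}$. Write $F=F_s(\xi,z)$. The Mecke formula gives
$$\mathbb E[\psi(Y)Z_s(\xi)]=\int_{\mathcal C}\mathbb E\big[(\psi(Y^z)-\psi(Y))F+\psi(Y^z)(F^z-F)\big]\,dz. \tag{13}$$
Only points $z$ within $3\Lambda$ of $(\xi,0)$ contribute, and $|F|\lesssim1$.

For each $z$ we use at most four sheared copies of $(X,a)$. Each has density at most $2$ with respect to the law of $(X,a)$. We argue on the event that $(X,a)$ and these copies all lie in $\mathcal E$. Its complement costs $N^C\mathbb P(\mathcal E^c)$, a term we omit below. On this event, the induction in Lemma 2.4 also shows that the enclosed processes are valid.

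*Step 1. A bound on the response.* Choose $\phi=\Lambda^C\vartheta_z\ge|\phi_z^{\pm}|$. Apply Lemma 2.4 to $\pm\phi$ with $a'=a$, and let $g=g_\phi+\mu_z$. For every observable $O$ at time $s$, we obtain
$$Y^-\le Y,\,Y^z\le Y^+,\qquad O^-\le O,\,O^z\le O^+.$$
These bounds do not depend on $z_d$. By shear invariance, $(Y^\pm,O^\pm)$ has the law of $(Y\pm g(x'),O\pm\Lambda^C\delta)$. Since $g(x')\lesssim\eta\Delta(\xi)$, we have
$$\mathbb E[\psi(Y^+)-\psi(Y^-)]\lesssim\Delta(\xi)\pi_y. \tag{14}$$
Since $O^-+2\ge0$, we also have
$$\mathbb E[\psi(Y^+)(O^+-O^-)]\le\mathbb E[\psi(Y^+)(O^++2)-\psi(Y^-)(O^-+2)]\lesssim(\delta+\Delta(\xi))\pi_y. \tag{15}$$

Estimate (14) handles the first term of (13). By (8), $F^z-F$ is a combination of differences of observables and of the label difference $(f_0^z-f_0)(z)$, with total weight $\tilde O(1)$. The integral over $z_d$ of the modulus of the label difference is at most $2(O^+-O^-)$, for $O=\lambda_s(z')$. Thus (15) proves (i).

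*Step 2. Deterministic coefficients.* For (ii), put $x^0=(\xi,0)$. By (15), an error $\tilde O(A)$ in the coefficients of this combination is acceptable. So is omitting the region $|z_d|\le2A_*$ from all terms except the label difference. We may therefore replace $F^z-F$ by the label term
$$\tfrac12q(\xi-z')\,(f_0^z-f_0)(z), \tag{16}$$
together with, for $|z_d|>2A_*$,
$$\varpi(z)\big((T\lambda_s)^z-T\lambda_s\big)(\xi)+\sqrt\pi\sum_{i=1}^{m-1}\Big[w_{m-i}(x^0-z)(f_i^z-f_i)(z)-\int w_{m-i}(x^0-y)w_1(y-z)(f_i^z-f_i)(y)\,dy\Big]. \tag{17}$$
Here $\varpi$ is the $x_d$-derivative at $x^0$ of the expression for $F$ in (8), with $(\bar p_j,f_i)$ replaced by $(w_j,f_i^0)$. Both $\partial_dw_j$ and $f_i^0$ are odd in the last coordinate, so $\varpi(z^*)=\varpi(z)$.

*Step 3. The exact mean response.* If $|z_d|>2A_*$, the label of $z$ is always $\varsigma=-\operatorname{sign}z_d$. Apply Lemma 2.4 in both directions with $\phi=\phi_z^\varsigma$ and $a'=a\pm\Lambda^C\delta$. Each observable $O^z$ then lies between the observables of two sheared copies, shifted by $S(O,z)\pm\tilde O(A\delta)$. The deterministic shift $S$ is given by (10) or (11) with $g=g_\phi$. For $O=\lambda_s(\xi)$ it is $g_\phi(\xi)$.

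On $\mathcal E$, each observable is within $\tilde O(\beta)$ of a deterministic value, namely $0$ or $f_i^0(y)$. Add a constant to obtain $O'$ with $\beta\le O'\lesssim\beta$. The product $\psi(Y)O'$ is nondecreasing in both arguments, so it is enclosed in the same way.

The shears preserve the law of $X$. The shift of $a$ changes its density by a factor $1+\tilde O(\delta/A)$. This changes the expectation of the product by $\tilde O(\beta\delta\pi_y/A)=\tilde O(A\delta\pi_y)$. The upper and lower bounds therefore agree to this accuracy:
$$\mathbb E[\psi(Y^z)O'^z-\psi(Y)O']=S(O,z)\,\mathbb E\psi(Y)+\tilde O\big((A\delta+\Delta(\xi))\pi_y\big). \tag{18}$$
By (14), the left side may be replaced by $\mathbb E[\psi(Y^z)(O^z-O)]$.

Substitute these shifts into (17). By (9), replacing $z$ by $z^*$ changes the signs of $\phi$ and $g_\phi$. Hence every shift changes sign under the simultaneous reflection of $y$ and $z$, while the coefficients in (17) are invariant. The main terms of (17) thus integrate to zero.

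*Step 4. The label term.* Choose $\beta_*\lesssim\beta$ to bound the heights at time $s$ of all processes in use. Then (16) vanishes unless $|z_d|\le\beta_*$.

Let $\lambda^{\rm fr}$ be the process on $X\cup\{z\}$ in which the label of $z$ is frozen at $-1$. It agrees with $\lambda^z$ up to and including the first time that $z$ lies below the interface. Both processes are nondecreasing in time. Hence
$$\mathbf 1\{z_d<\lambda_s^z(z')\}=\mathbf 1\{z_d<\lambda_s^{\rm fr}(z')\}.$$
The bounds of Step 1 also enclose $Y^{\rm fr}$. By (14), it therefore suffices to evaluate
$$\int_{-\beta_*}^{\beta_*}\mathbb E\big[\psi(Y^{\rm fr})\mathbf 1\{z_d<\lambda_s^{\rm fr}(z')\}-\psi(Y)\mathbf 1\{z_d<\lambda_s(z')\}\big]\,dz_d. \tag{19}$$

Enclose $\lambda^{\rm fr}$ as in Step 3, now with the profile $\phi=\phi^{-}_{(z',0)}$. The enclosing processes do not depend on $z_d$, so integration turns each of their indicators into the height at $z'$ plus $\beta_*$. The calculation for (18) shows that (19) equals $g_\phi(z')\,\mathbb E\psi(Y)$, with the same error. By (9),
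$$g_\phi(z')=-\frac1{2K}\sum_{j\ge1}\rho^j(4\pi j)^{-(d-1)/2}+\tilde O(A\delta)=-\frac{\gamma_d}K+\tilde O(A\delta).$$
A label difference is twice an indicator difference, and $\int q=1$. Thus (16) contributes $-\gamma_d\,\mathbb E\psi(Y)/K$, which proves (ii).

For $-Y$, the ramp is nonincreasing in $Y$. Shift the observables to be nonpositive instead of nonnegative, and subtract $1$ from the indicators. The products are then nondecreasing again, and the same bounds apply. ∎

We use part (i) to locate the interface within $\tilde O(\beta)$. Part (ii) will then locate it within $o(\beta)$.

**Lemma 2.6.** *Consider the free process with constant forcing $b=\pm\ell^3\delta$ and $|a|\le\frac78A_*$. With probability at least $1-e^{-\ell^3}$, it is valid and $\|u_t-\rho^ta\|\lesssim\beta$ for all $t\le t_0$.*

*Proof of Lemma 2.6.* First suppose that an event $\mathcal E$ as above is available. Let $Y=u_t(x')-\rho^ta$. On $\mathcal E$, (7) gives
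$$Y=\sum_{j<t}\rho^{j+1}Q^jZ_{t-1-j}(x')+\tilde O(\beta).$$
Lemma 2.5(i) yields $\mathbb E[Y\psi(Y)]\lesssim\beta\pi_y+N^C\mathbb P(\mathcal E^c)$, and likewise for $-Y$. By Lemma A.3, $|Y|\lesssim\beta$ outside an event of probability $N^C(e^{-\ell^4}+\mathbb P(\mathcal E^c))$.

Since $u_t$ is $1$-Lipschitz, a net makes this bound uniform on $|x'|\le N$. For $|x'|>N$ it holds deterministically on $\mathcal E$, because $Z_s$ vanishes beyond distance $3\Lambda$ from the cylinder.

We construct $\mathcal E$ by doubling the time. Let $p_j$ be the largest probability, over $|a|\le A_*-4(j+1)A$, that either regularity (including that of one-point extensions) fails or the asserted bound fails by time $2^j$. Lemmas 2.1 and A.1 give $p_0\le e^{-c\ell^4}$.

Take $a$ in the range for $j+1$. At time $2^j$, compare the process with the two processes restarted from $\pm(|a|+A)$. Outside an event of probability $3p_j$, this gives $\|u_s\|\le|a|+2A\le A_*-A$ up to time $2^{j+1}$. The first part of the proof now applies, with constants independent of $j$, and gives
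$$p_{j+1}\le N^C(p_j+e^{-\ell^4}).$$
Only $O(\ell)$ doublings are needed, so the final failure probability is at most $e^{C\ell^2-c\ell^4}$. ∎

**Proposition 2.7.** *Let $c=O(\delta)$, and let $\varsigma=\pm1$ satisfy $\varsigma c\ge0$. Let $\bar u$ be deterministic with $\|\nabla^j\bar u\|=O(\beta R^{-j})$ for $0\le j\le2d$. With probability at least $1-e^{-\ell^2}$, the measure $\nu$ is regular and there are admissible functions $u_0,\dots,u_M$ such that, uniformly on $|x'|\le R/2$,*
$$u_s=\bar u+cs+o(\beta),\qquad Tu_s-u_{s+1}=rV_0-\varsigma\gamma_d/K-c+o(\delta). \tag{20}$$
*If $c=0$, the functions can be taken independent of $s$. When $\varsigma=-1$, points on the graph of $u_s$ are given label $+1$ in defining $Tu_s$.*

*Proof of Proposition 2.7.* By reflecting the last coordinate and exchanging the labels, we may assume $\varsigma=1$. Put
$$\bar u_s=\bar u+c(s-2t_0),\qquad b_s=\bar u_{s+1}-\rho\,(Q\bar u_s+rV_0-\gamma_d/K).$$
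We consider times up to $3t_0$, or all times if $c=0$. In this range $\|b_s\|_{C^{2d}}\le\ell^3\delta$ and $b_{s+1}-b_s=\theta c\ge0$. Run the floored process with the random $a$ of Lemma 2.5(ii). With probability $1-e^{-\ell^4/4}$, we have $a\in[-\frac34A_*,-\frac14A_*]$.

*Step 1. A first bound.* Apply Lemma 2.6 to the free process started from $A$ with forcing $\ell^3\delta$. It stays above the floor, and at time $t_0$ its height is $\tilde O(\beta)$, which is below $A$. Comparison on successive blocks of length $t_0$ and monotonicity in time give $\lambda_s\le\tilde O(\beta)$ for all $s$.

The free process started from $-\frac34A_*$ with forcing $-\ell^3\delta$ gives $\lambda_{t_0}\ge-\tilde O(\beta)$. We thus have an event $\mathcal E$, of probability at least $1-3e^{-\ell^3}$, on which $\lambda_s=u_s=\tilde O(\beta)$ for all $s\ge t_0$.

*Step 2. The sharp bound.* Let $t\ge2t_0$, $|x'|\le R/2$ and $Y=(\lambda_t-\bar u_t)(x')$. Iterating (7) over the last $t_0$ steps gives, on $\mathcal E$,
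$$Y=\sum_{j<t_0}\rho^{j+1}Q^j\big(Z_{t-1-j}+\gamma_d/K\big)(x')+\tilde O(A\beta).$$
Here we used $\rho^{t_0}\le e^{-\ell^2}$, and that these Gaussian kernels have negligible mass on $|\xi|>3R/4$. Lemma 2.5(ii) and $A\beta\le\eta$ give
$$\mathbb E[Y\psi(Y)]\lesssim\eta\pi_y+N^Ce^{-\ell^3},$$
and likewise for $-Y$. Lemma A.3 and a net show that $\lambda_t-\bar u_t=\tilde O(\eta)=o(\beta)$ on $|x'|\le R/2$. The failure probability is $N^Ce^{-\ell^3}$, uniformly in $t$.

*Step 3. Removing the restoring force.* By (12),
$$T\lambda_t-\lambda_{t+1}=rV_0-\gamma_d/K-c+(Q\bar u-\bar u)+\frac\theta\rho(\lambda_{t+1}-\bar u_{t+1}).$$
The last two terms are $o(\delta)$. The functions $\lambda_{2t_0+s}$, $0\le s\le M$, therefore satisfy (20).

If $c=0$, then $\lambda_t$ increases to a limit $\lambda_\infty$. The labels converge pointwise, since they are defined by a strict inequality. The fields and their zeros then converge locally with their derivatives. Thus $\lambda_\infty$ is an admissible fixed point of (12), and Fatou's lemma transfers the bound of Step 2 to it. ∎

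### 2.5 Comparison on the manifold

A *strict barrier* is a smooth family of closed domains $E(\tau)\subset\mathcal M$, $\tau_1\le\tau\le\tau_2$, whose outward normal velocity satisfies $V<\mathcal V_\alpha$ at every boundary point.

**Theorem 2.8.** *Suppose Assumptions 1 and 2 hold with $\alpha\in(0,\infty]$, and fix $\varepsilon>0$. Each of the following holds with probability at least $1-N^{-2}$ for large $N$.*

*(i) Let $E$ be a strict barrier. Consider any run of (1) in which all samples within distance $\varepsilon$ of $E(\tau_1)$ share a label at iteration $\lceil\tau_1/h\rceil$. Then all samples in $E(th)$ have that label at iteration $t$, whenever $\tau_1\le th\le\tau_2$.*

*(ii) Let $\Omega(\tau)$, $0\le\tau\le\tau_2$, be a smooth solution of $V=\mathcal V_\alpha$, and let $\chi^0_i=1$ exactly when $x_i\in\Omega(0)$. Then, for all $th\le\tau_2$, the labels $\chi^t$ agree with membership in $\Omega(th)$ outside the $\varepsilon$-neighborhood of $\partial\Omega(th)$.*

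For $\alpha=\infty$, the limit is weighted mean curvature flow. For finite $\alpha$, a small ball shrinks strictly more slowly than under that flow. Together with Theorem 3.1 for $\alpha=0$, this shows that under our assumptions the condition $Nh^{(d+1)/2}\to\infty$ is necessary and sufficient for consistency.

*Proof of Theorem 2.8.* We first transfer the local model to the data. After Poissonization and rescaling, the samples in the chart form a Poisson process of intensity $K$ on $[-R,R]^d$. Complete it independently to a process on $\mathcal C$. Conditioning on having exactly $N$ samples multiplies failure probabilities by $O(\sqrt N)$. So we may use Proposition 2.7 at polynomially many base points, with uniform constants by compactness. At samples with $|x'|\le R/2$ and $|x_d|\le5\Lambda$, the operators $P^m$ and $P_\nu^m$ differ by at most $N^{-10}$ on label vectors.

For (i), let the common label be $+1$, and choose $\varepsilon_1>0$ with $V+4\varepsilon_1\le\mathcal V_\alpha$ throughout. Since $M\Lambda r\to0$, the interior rule proves the claim for the first $M$ iterations.

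Suppose the first failure occurs later, at iteration $t_*$ and sample $x_i$. By the interior rule, $x_i$ is within $4\Lambda r$ of $\partial E(t_*h)$. In the chart at some point $x_0$ of a fixed $r$-net of this boundary, its coordinates satisfy $|x'|\le2$ and $-5\Lambda\le x_d\le0$. In this chart, for $0\le s\le M$ and $|x'|\le R$, the boundary of $E((t_*-M+s)h)$ has height $rV(s-M)+o(rM)$, where $V$ is evaluated at $x_0$.

Let $\vartheta_1$ be smooth with values in $[0,1]$, equal to $0$ on $|x'|\le1/16$ and to $1$ on $|x'|\ge1/8$. Apply Proposition 2.7 with
$$c=r(V+2\varepsilon_1),\qquad \bar u=-cM+\varepsilon_1rM\big(1-2\vartheta_1(x'/R)\big).$$
The sign $\varsigma$ is chosen as follows.

- If $c\ge0$, take $\varsigma=1$. Then $\mathcal V_\alpha>0$, so $V_0-\gamma_d/(\alpha p)=\mathcal V_\alpha$.
- If $c<0$, take $\varsigma=-1$ and use $V_0+\gamma_d/(\alpha p)\ge\mathcal V_\alpha$.

We have $\delta=O(r)$ and $1/K=r/(\alpha p(x_0))+o(r)$. In both cases (20) gives
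$$Tu_s\ge u_{s+1}+\varepsilon_1r.$$

By (20), the graph of $u_s$ lies inside the barrier when $s=0$ and $|x'|\le R/2$. It does so for every $s$ when $R/8\le|x'|\le R/2$. Moreover, $u_M>0$ on $|x'|\le2$.

We claim that, for $s<M$, every sample with $|x'|\le R/2$ and $-10\Lambda\le x_d\le u_s(x')$ has label $+1$ at iteration $t_*-M+s$. If $s=0$, $|x'|\ge R/8$ or $x_d\le-1$, the sample lies in the barrier and the claim follows from the minimality of $t_*$. Otherwise, induction and Lemma 2.1(i) bound its diffused label below by $\varepsilon_1r/(2\sqrt\pi)-N^{-10}>0$. The same bound applies to $x_i$ at $s=M$, which is a contradiction.

For (ii), take the inner parallel sets of $\Omega(\tau)$ at distance $\varepsilon'e^{C\tau}$. Their velocity is smaller by $C\varepsilon'e^{C\tau}$, whereas $\mathcal V_\alpha$ changes by $O(\varepsilon'e^{C\tau})$ with a constant independent of $C$. For large $C$ and then small $\varepsilon'$, they form a strict barrier. Apply (i) to this barrier and to the corresponding one for the complement. ∎

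## 3 Theoretical extensions

### 3.1 Permanent pinning and the critical step size

Let $\Omega$ be a smooth domain with nonempty boundary, and let $\chi_i^0=1$ exactly when $x_i\in\Omega$. Define
$$\alpha_c=\frac{\gamma_d}{\max_{\partial\Omega}p|V_0|}\in(0,\infty].$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-N^{-2}$ for large $N$.*

*(i) If $0\le\alpha<\alpha_c$ and $\varepsilon>0$ is fixed, no sample farther than $\varepsilon$ from $\partial\Omega$ ever changes its label.*

*(ii) If $\alpha>\alpha_c$, there are constants $c',\tau>0$ such that at least $c'N$ labels differ from their initial values at iteration $\lfloor\tau/h\rfloor$.*

Part (i) has no time horizon. It rests on the stationary case of Proposition 2.7.

*Proof of Theorem 3.1.* (i) Let $E$ be an inner parallel set of $\Omega$ at a small fixed distance less than $\varepsilon$. Since $\alpha<\alpha_c$, we have $\delta=O(1/K)$ and $rV_0+\gamma_d/K\ge2c'\delta$ on $\partial E$ for some $c'>0$.

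At each point of an $r$-net of $\partial E$, apply Proposition 2.7 with $c=0$, $\varsigma=-1$ and $\bar u=\beta(1-2\vartheta_1(x'/R))$. We obtain a function $u$ with $Tu\ge u+c'\delta$ on $|x'|\le R/2$. It is positive on $|x'|\le2$ and negative on $R/8\le|x'|\le R/2$.

Let $S\subset\Omega$ be the union of $E$ and the regions $\{|x'|\le R/8,\ 0\le x_d\le u(x')\}$ from all these charts. Suppose every sample in $S$ has label $+1$. In each chart, $S$ contains the subgraph of $u$ within $|x'|\le R/2$, $|x_d|\le10\Lambda$. By Lemma 2.1(i), samples in the added regions keep their label, and so do samples of $E$ within $4\Lambda r$ of $\partial E$. The interior rule covers the rest of $S$. Hence all labels in $S$ remain $+1$ forever. The same argument applies to the complement of $\Omega$.

(ii) After exchanging the classes if necessary, $\mathcal V_\alpha$ is positive somewhere on $\partial\Omega$. Choose a smooth function $f<\mathcal V_\alpha$ on $\partial\Omega$ that is positive at some point. Let $E(\tau)$ be bounded by the normal graph of $-\varepsilon'+\tau f$ over $\partial\Omega$. By continuity, this is a strict barrier on a fixed short time interval for all small $\varepsilon'>0$. If $\varepsilon'$ is small enough, its final set contains an open set outside $\overline\Omega$. Theorem 2.8(i) and Hoeffding's inequality finish the proof. ∎

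### 3.2 The graph heat operator

With the random walk Laplacian $(I-P)/\sigma^2$, the graph heat operator at time $h$ is $e^{-m(I-P)}$, where $m=h/\sigma^2$ need not be an integer.

**Theorem 3.2.** *If also $m\ge\log^2N$, then Theorems 2.8 and 3.1 hold with $e^{-m(I-P)}$ in place of $P^m$.*

*Proof of Theorem 3.2.* Let $(a_j)$ be the Poisson distribution of mean $m$, conditioned on $m/2\le j\le2m$. The heat operator differs from $\sum_j a_jP^j$ by $O(e^{-cm})\le N^{-10}$ on label vectors. Redefine $\Lambda=2m\ell$ and set
$$a_\Sigma=\sum_ja_j\sqrt{m/j},\qquad U=\frac{\sqrt\pi}{a_\Sigma}\sum_ja_jf_j,\qquad q=\frac1{a_\Sigma}\sum_ja_j\sqrt{m/j}\;q_{j/m}.$$

The estimates on the fields in Sections 2.2 and 2.3 hold for every $j\le2m$, and we average them with these weights. The flat field is a mixture of error functions with slope $-1$ at its zero, so Lemma 2.1(i) holds. The terms $f_j(x)$ left over from (6) cancel at the zero of $U$, so $F$ is the corresponding mixture of the expressions (8). The symmetries (9) and Lemma 2.2 hold with the new $q$.

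Each $q^{*i}$ is a mixture of heat kernels with times in $[i/2,2i]$. Hence Lemma A.2 and the Gaussian smoothing and tail bounds remain valid.

The rest of the proof uses only these properties and the values of two constants. The calculation in Lemma 2.1 multiplies $V_0$ by $a_\Sigma^{-1}\sum_j a_j\sqrt{j/m}$. The calculation in Lemma 2.5 replaces $\gamma_d$ by $\frac12\sum_{i\ge1}q^{*i}(0)$. Since $j/m\to1$ in probability, the first factor tends to $1$. Since $q^{*i}(0)\le(2\pi i)^{-(d-1)/2}$, dominated convergence shows that the sum tends to $\gamma_d$. We run the proof of Proposition 2.7 with these deterministic constants, and their deviations from the limits are absorbed by the $o(\delta)$ term in (20). The proofs of the two theorems then apply unchanged. ∎

## A Supporting lemmas

We use the Mecke formula [10, Theorem 4.1] in the following form. If $X$ is a Poisson process of intensity $K$ on $\mathcal C$, and $G(z,X)$ is measurable, bounded and zero for $z$ outside a fixed bounded set, then
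$$\mathbb E\sum_{z\in X}G(z,X)=K\int_{\mathcal C}\mathbb E\,G(z,X\cup\{z\})\,dz.$$

**Lemma A.1.** *With probability at least $1-e^{-c\ell^4}$, the measure $\nu$ and all its one-point extensions are regular.*

*Proof.* Consider a unit grid cube in the cylinder. The subgraphs of the unit ball of $C^d([0,1]^{d-1})$ have $L^2$ bracketing entropy $O(\varepsilon^{-2(d-1)/d})$ at radius $\varepsilon$ [21, Corollary 2.7.3]. Intersecting with boxes adds a logarithmic term, so the entropy integral is finite. Given $n$ points in the cube, the expected maximal deviation of the counts from their means is therefore $O(\sqrt n)$ [21, Theorem 2.14.2].

We have $K\ge c/\delta\ge\ell^4$. The bounded differences inequality and the Poisson tail bound then give a discrepancy $O(\ell^2K^{-1/2})=O(\ell^2\kappa)$, with failure probability $e^{-c\ell^4}$. Take a union bound over the polynomially many cubes that meet the slab. Each box meets a bounded number of cubes, and an extra atom contributes only $1/K=O(\delta)$. ∎

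**Lemma A.2.** *Let $\phi$ be a profile centered at the origin, and let $1\le j\le4d$. Then*
$$|\mathcal G\phi|\lesssim\langle x\rangle^{-1},\qquad|\nabla^j\mathcal G\phi|\lesssim\langle x\rangle^{-2},$$
$$\mathcal G\langle\cdot\rangle^{-2}\lesssim1,\qquad|\nabla^j\mathcal G\langle\cdot\rangle^{-2}|\lesssim\langle x\rangle^{-1},\qquad\mathcal G\langle\cdot\rangle^{-1}\lesssim L,\qquad\mathcal G1=M.$$

*Proof.* For $i\ge1$ we have $|\nabla^jq_i|\le Ci^{-j/2}q_{2i}$. The first line follows from
$$\sum_{i\ge1}q_i(x)\le C\langle x\rangle^{3-d},\qquad \sum_{i\ge1}i^{-1/2}q_{2i}(x)\le C\langle x\rangle^{2-d}.$$

Since $d-1\ge3$, the function $|x|^{-2}$ is locally integrable, and scaling gives $Q^i\langle\cdot\rangle^{-2}\le C/i$. Splitting the convolution at distance $|x|/2$ from the origin improves this to $C/(i+\langle x\rangle^2)$. Summing with weights $\rho^i$ gives $O(\log M)$, and summing with weights $i^{-1/2}$ gives $O(\langle x\rangle^{-1})$.

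Finally, Jensen's inequality gives $Q^i\langle\cdot\rangle^{-1}\le C(1+i)^{-1/2}$, whose sum with weights $\rho^i$ is $O(L)$. ∎

**Lemma A.3.** *Let $b>0$, and let $\psi$ be the ramp from $y$ to $y+\eta$. Suppose $\mathbb E[Y\psi(Y)]\le b\,\mathbb P(Y\ge y-\eta)+\varepsilon$ for every $y\ge0$. Then, for every integer $n\ge0$,*
$$\mathbb P(Y\ge2b+2n\eta)\le2^{-n}+\varepsilon/b.$$

*Proof.* Denote the left side by $p_n$. The hypothesis with $y=2b+(2n+1)\eta$ gives $2b\,p_{n+1}\le b\,p_n+\varepsilon$. The claim follows by induction. ∎
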